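# Ranking Functions for Integer Loops with Symbolic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loop given by linear constraints often has symbolic constants: inputs that it reads but never modifies. We ask what is gained by letting a linear or lexicographic-linear ranking function depend on their values. This raises two decision problems. Does every choice of values give a loop that has a ranking function? Do finitely many ranking functions, selected by a case analysis on the constants, suffice? We study integer loops whose constraints are jointly linear in the variables and the constants. For single-path loops the two properties coincide, and deciding them is coNP-complete. For multipath loops they differ. The first is undecidable with three paths, and an algorithm for two paths would make Roth's theorem effective for the exponent 3. Our main result is that the second is decidable for any number of paths, with no bound supplied on the number or the shape of the cases, and that the case analysis can be synthesized. We show that this problem is hard for the universal theory of the reals, but we obtain no upper bound on its complexity.

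## 1 Introduction

Termination provers commonly reduce their task to loops whose guards and updates are linear constraints, and then search for a ranking function of a simple form. The two standard forms are the *linear ranking function* (LRF) and the *lexicographic-linear ranking function* (LLRF). For integer variables, Ben-Amram and Genaim [2014] proved that the existence of either is coNP-complete, and gave complete synthesis algorithms based on integer hulls.

Many loops mention quantities that they never change, such as an array length, a stride or a base. We call these *symbolic constants*. They are usually treated as ordinary variables with the update $p'=p$. Both loops with which Ben-Amram and Genaim illustrate the gap between the integers and the rationals contain such a variable, and so do both of their hardness reductions.

This treatment fixes an order of quantifiers. It asks for one function that works for all values of the constants, while termination only needs a function for each value. Consider the following loop, with integer constants $p$ and $q$:

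$$\textit{while } (0\le x\le q)\ \textit{do } x'=x+2p-1. \tag{1}$$

With $p,q$ regarded as variables it has no LLRF, since $p=0$ and $p=1$ move the state in opposite directions. Yet $x$ is an LRF when $p\le0$, and $q-x$ is an LRF when $p\ge1$. Two cases suffice.

Now consider a loop with two paths and one constant:

$$\textit{while } (x,y,p\ge0)\ \textit{do } (x',y')=(x-1,\,y+p)\ \vee\ (x',y')=(x+1,\,y-p-1). \tag{2}$$

For each fixed $p\ge 0$ it has the LRF $(2p+1)x+2y$. However, suppose that $ax+by$ increases on neither path and decreases on one. Then $b>0$ and $p\le a/b\le p+1$. A given pair $(a,b)$ thus serves at most two values of $p$, so no finite case analysis succeeds, even with LLRFs.

We call a loop *instancewise ranked* if every value of the constants admits a ranking function, and *casewise ranked* if finitely many functions suffice for all values. Both properties imply termination. The first says that a complete ranking-function tool succeeds on every specialization of the program. The second says that the tool succeeds on the program itself, after a suitable case distinction is inserted in front of the loop. We denote the decision problems by InstRF and CaseRF. To our knowledge, neither has been studied.

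Our results for integer loops are as follows. Each holds both for LRFs and for LLRFs.

| | one path | two paths | three or more paths |
|---|---|---|---|
| InstRF | coNP-complete | as hard as effective Roth for exponent 3 | undecidable |
| CaseRF | coNP-complete | decidable | decidable |

For a single path the two properties coincide, and they are no harder to decide than the existence of one LRF. The benefit of case analysis is here specific to the integers: over the rationals, an instancewise ranked single-path loop always has a single ranking function.

The main result is the decidability of CaseRF. A successful case analysis can be verified in Presburger arithmetic, so the difficulty is to certify that none exists. As Loop (2) shows, there need not be any value of the constants to blame. We prove that the failure is always witnessed by an integer point together with a finite sequence of directions towards infinity. These directions may have to be irrational, but they can always be chosen algebraic, and then the witness can be checked. We also show that CaseRF is $\forall\mathbb R$-hard when the number of paths is unbounded.

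Section 2 fixes the definitions. Section 3 treats single-path loops, and Section 4 proves the negative results on InstRF. Section 5 proves that CaseRF is decidable. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

This section collects the results that we use, and defines the loops and the two problems.

### 2.1 Integer Polyhedra and Arithmetic

Our reference for polyhedra is Schrijver [1986]. For $\mathcal Q=\{z\in\mathbb Q^N\mid Az\le b\}$, let $I(\mathcal Q)=\mathcal Q\cap\mathbb Z^N$. The convex hull of $I(\mathcal Q)$ is the *integer hull* $\mathcal Q_I$. If nonempty, it is a polyhedron with the same recession cone $\operatorname{rec}\mathcal Q=\{z\mid Az\le0\}$, and each of its faces is the convex hull of its integer points. A nonempty polyhedron equals $\operatorname{conv}X$ plus its recession cone, for any subset $X$ that meets all its minimal faces. Faces are nonempty by convention, and $\operatorname{ri}$ denotes the relative interior.

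**Theorem 2.1** ([Cook et al., 1986]; [Schrijver, 1986, Th. 17.4]). *Let $A$ be an integer matrix with $N$ columns, whose subdeterminants are at most $\delta\ge1$ in absolute value. There is an integer matrix $M$, with entries at most $N^{2N}\delta^N$ in absolute value, such that for every $b$ there is a $d$ with $\{z\mid Az\le b\}_I=\{z\mid Mz\le d\}$.*

Presburger arithmetic is decidable. Its definable sets are, effectively, finite unions of sets $\{u_0+Uk\mid k\in\mathbb N^l\}$ [Ginsburg and Spanier, 1966]. Consequently a definable function is affine, with rational coefficients, on each of finitely many definable pieces. The first-order theory of the real field has effective quantifier elimination [Tarski, 1951].

### 2.2 Ranking Functions

A *transition* is a point $z=(x,x')\in\mathbb Q^{2n}$, where $n\ge1$. An affine function $\rho(x)=\lambda\cdot x+\lambda_0$, always with rational coefficients, has *slope* $\lambda$. We write $\Delta\rho(z)=\lambda\cdot(x-x')$.

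Following Ben-Amram and Genaim [2014], a tuple $\langle\rho_1,\dots,\rho_d\rangle$ is an *LLRF* for a set $T$ of transitions if every $z\in T$ has an index $i$ with

$$\Delta\rho_j(z)\ge0\ \ (j<i),\qquad \rho_j(x)\ge0\ \ (j\le i),\qquad \Delta\rho_i(z)\ge1 .$$

An *LRF* is an LLRF with $d=1$. A *weak* LLRF only requires $\Delta\rho_i(z)>0$ in the last condition. On integer transitions, a weak LLRF becomes an LLRF when scaled to have integer slopes. A *quasi-LRF* for $T$ satisfies $\rho(x)\ge0$ and $\Delta\rho(z)\ge0$ on $T$. It is *non-trivial* if $\Delta\rho$ is positive somewhere on $T$.

**Theorem 2.2** ([Ben-Amram and Genaim, 2014, Sections 3–5]). *Let $\mathcal Q\subseteq\mathbb Q^{2n}$ be a polyhedron.*

*(a) $\mathcal Q$ has an LLRF if and only if each of its faces has a non-trivial quasi-LRF.*

*(b) $I(\mathcal Q)$ has an LRF (an LLRF) if and only if $\mathcal Q_I$ has one.*

*(c) For finite unions of polyhedra, existence of an LRF or of an LLRF is in PTIME over $\mathbb Q$ and coNP-complete over $\mathbb Z$. Hardness holds for a single polyhedron.*

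### 2.3 Loops with Symbolic Constants

A *loop* with variables $x=(x_1,\dots,x_n)$ and constants $p=(p_1,\dots,p_r)$ consists of $k$ *paths*

$$\mathcal Q_i(p)=\{z\in\mathbb Q^{2n}\mid A_iz\le c_i+B_ip\},$$

where $A_i,B_i,c_i$ are integer and written in binary. In particular, a constant never multiplies a variable. The *instance* at $p\in\mathbb Z^r$ has the transitions $T(p)=\bigcup_i I(\mathcal Q_i(p))$. Variables and constants range over the integers everywhere except in Theorem 3.2.

A *candidate* is a tuple of affine functions of $(x,p)$ with rational coefficients. It *ranks* the instance at $p$ if substituting $p$ gives an LLRF for $T(p)$. In the *linear version* of the following definitions, candidates have one component. In the *lexicographic version* they have any number.

**Definition 2.3.** A loop is

- *uniformly ranked* if one candidate ranks all instances;
- *casewise ranked* if there is a finite set of candidates such that each instance is ranked by one of them;
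- *instancewise ranked* if each instance is ranked by some candidate.

The problems CaseRF and InstRF ask whether a given loop is casewise ranked and instancewise ranked, respectively.

Uniform ranking is the classical notion, applied after adding $p'=p$. The set of all $p$ whose instance is ranked by a given candidate is Presburger-definable. Hence casewise ranking means that $\mathbb Z^r$ has a finite partition with a ranking function on each part, and it makes no difference whether the parts are arbitrary or must be described by linear inequalities and congruences. A statement that does not mention the version applies to both.

## 3 Single-Path Loops: Both Problems are coNP-complete

Throughout this section the loop has one path, $\mathcal Q(p)=\{z\mid Az\le c+Bp\}$. We put $N=2n$ and let $\delta\ge 1$ bound the subdeterminants of $A$. Section 3.1 gives a criterion for the absence of ranking functions and applies it to rational loops. Section 3.2 shows that the two problems coincide, and Section 3.3 determines their complexity.

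### 3.1 A Criterion for Nonexistence

**Lemma 3.1.** *A polyhedron $\mathcal R\subseteq\mathbb Q^{2n}$ has no LRF if and only if there are $z=(x,x')\in\mathcal R$ and $g=(y,y')\in\operatorname{rec}\mathcal R$ with $x'-x=y$. It has no LLRF if and only if $z$ and $g$ can be chosen so that, in addition, $z-\varepsilon g\in\mathcal R$ for some $\varepsilon>0$.*

*Proof.* The empty polyhedron is a trivial case. For a face $\mathcal F$, put

$$D_{\mathcal F}=\{x'-x\mid (x,x')\in\mathcal F\},\qquad C_{\mathcal F}=\{y\mid (y,y')\in\operatorname{rec}\mathcal F\}.$$

The function $\lambda\cdot x$ is bounded below on $\mathcal F$ exactly when $\lambda$ is nonnegative on the cone $C_{\mathcal F}$. Thus the slope of an LRF is a $\lambda$ that is nonnegative on $C_{\mathcal R}$ and at most $-1$ on $D_{\mathcal R}$. It exists exactly when these two polyhedra are disjoint. This proves the first claim.

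The slope of a non-trivial quasi-LRF for $\mathcal F$ is a $\lambda$ that is nonnegative on $C_{\mathcal F}$, and nonpositive but not identically zero on $D_{\mathcal F}$. By polyhedral separation [Rockafellar, 1970, Th. 20.2], it exists exactly when $C_{\mathcal F}\cap\operatorname{ri}D_{\mathcal F}=\emptyset$. Also, $\operatorname{ri}D_{\mathcal F}$ is the image of $\operatorname{ri}\mathcal F$. By Theorem 2.2(a), $\mathcal R$ therefore has no LLRF exactly when some face $\mathcal F$ has $z\in\operatorname{ri}\mathcal F$ and $g\in\operatorname{rec}\mathcal F$ with $x'-x=y$.

For such a pair, $z-\varepsilon g\in\mathcal F$ when $\varepsilon$ is small. Conversely, let $z,\,z-\varepsilon g\in\mathcal R$ and $g\in\operatorname{rec}\mathcal R$. The face $\mathcal F$ with $z\in\operatorname{ri}\mathcal F$ contains both points $z\pm\varepsilon g$. So $g$ is parallel to $\mathcal F$, and hence $g\in\operatorname{rec}\mathcal F$. ∎

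**Theorem 3.2.** *If variables and constants range over $\mathbb Q$, every instancewise ranked single-path loop is uniformly ranked.*

*Proof.* Suppose it is not uniformly ranked. Apply Lemma 3.1 to the polyhedron of all $((x,p),(x',p))$ with $(x,x')\in\mathcal Q(p)$. Its recession directions have the form $((y,q),(y',q))$, and the equation of the lemma gives $q=p-p=0$. So the point, the direction and, in the lexicographic version, the shifted point all belong to one instance. By the same lemma, that instance has no ranking function. ∎

Loop (1) shows that Theorem 3.2 fails over the integers.

### 3.2 Finitely Many Cases Suffice

**Lemma 3.3.** *For every integer matrix $M$ with $2n$ columns there is a finite set $\Lambda_M\subseteq\mathbb Z^n$ with the following property. If a nonempty polyhedron $\mathcal F=\{z\mid Mz\le d\}$ has a non-trivial quasi-LRF, it has one with slope in $\Lambda_M$. If it has an LRF, it has a weak LRF with slope in $\Lambda_M$.*

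*Proof.* Let $\Gamma$ consist of the pairs $(\eta,\lambda)$ such that $\eta\ge0$, $\eta M=(-\lambda,\lambda)$, and $\lambda\cdot y\ge0$ whenever $M(y,y')\le0$. This is a polyhedral cone that does not depend on $d$. Choose finitely many integer generators, and let $\Lambda_M$ be the set of their $\lambda$-parts.

For $(\eta,\lambda)\in\Gamma$, the function $\lambda\cdot x$ is bounded below on $\mathcal F$, and $\lambda\cdot(x-x')\ge-\eta d$ there. If $\lambda$ is the slope of a quasi-LRF, linear programming duality provides $(\eta,\lambda)\in\Gamma$ with $-\eta d=\min_{\mathcal F}\lambda\cdot(x-x')\ge0$. Write this pair as a positive combination of generators $(\eta_i,\lambda_i)$.

If some $\eta_id<0$, as must happen for an LRF, then $\lambda_i$ is the slope of a weak LRF. Otherwise all $\eta_id=0$, so each $\lambda_i$ is the slope of a quasi-LRF. If their combination is non-trivial, so is one of them. ∎

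**Theorem 3.4.** *An instancewise ranked single-path integer loop is casewise ranked.*

*Proof.* Take $M$ from Theorem 2.1. Every face of every hull $\mathcal Q(p)_I$ has the form $\{z\mid M'z\le d'\}$, where $M'$ is $M$ with the negatives of some rows appended. Let $\Lambda$ be the union of the finitely many sets $\Lambda_{M'}$.

Fix a nonempty instance. By Theorem 2.2(b) its hull has a ranking function. In the linear version, Lemma 3.3 gives one with slope in $\Lambda$. In the lexicographic version, choose a non-trivial quasi-LRF $\rho$ for the hull with slope in $\Lambda$, pass to the set where $\Delta\rho=0$, and repeat. Each new set is empty or a face of lower dimension, so the process ends within $2n+1$ steps.

In either version we obtain a tuple of slopes $(\lambda_1,\dots,\lambda_d)$ from a fixed finite set. Let $T_j(p)$ be the set of transitions in $T(p)$ with $\lambda_i\cdot(x-x')=0$ for all $i<j$. The instance is ranked by the functions

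$$\rho_j(x)=\lambda_j\cdot x-\min\{\lambda_j\cdot \tilde x\mid (\tilde x,\tilde x')\in T_j(p)\}.$$

For a fixed tuple of slopes, each minimum is a Presburger-definable partial function of $p$. It is therefore given by finitely many affine expressions, and finitely many candidates result. ∎

### 3.3 Inclusion in coNP

A counterexample to InstRF consists of a value $p$ and a point of $\mathcal Q(p)_I$. Describing that point as a convex combination multiplies unknown weights by unknown points. The next lemma lets us avoid these products. Its exchange argument is that of Cook et al. [1986].

**Lemma 3.5.** *Every $z\in\mathcal Q(p)_I$ is a convex combination of points of $I(\mathcal Q(p))$ within distance $N\delta$ of $z$ in the maximum norm.*

*Proof.* Fix a box that contains the support of some representation $z=\sum_i\theta_iw_i$ by points of $I(\mathcal Q(p))$. Among the representations supported in this box, take one that minimizes $\sum_i\theta_i\|w_i\|_2^2$. It suffices to show that any two points $w,w'$ of its support are within distance $N\delta$.

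Consider the cone of vectors whose weak signs agree with those of $w'-w$, in every coordinate and on every row of $A$. By Cramer's rule it is generated by integer vectors of norm at most $\delta$. So $w'-w$ is a nonnegative combination of at most $N$ such vectors. If $\|w'-w\|_\infty>N\delta$, one of them, $g\ne0$, has coefficient greater than $1$.

Then $g$ and $w'-w-g$ both lie in the cone. Hence the integer points $w+g$ and $w'-g$ lie in $\mathcal Q(p)$ and in the box. Moreover,

$$\|w+g\|_2^2+\|w'-g\|_2^2-\|w\|_2^2-\|w'\|_2^2=-2g\cdot(w'-w-g)<0 .$$

Moving a small equal weight from $w,w'$ to $w+g,w'-g$ preserves $z$ and contradicts minimality. ∎

**Theorem 3.6.** *For single-path integer loops, InstRF and CaseRF are coNP-complete.*

*Proof.* The problems coincide by Theorem 3.4, and they are coNP-hard without any constants by Theorem 2.2(c). We describe an NP procedure for the complement.

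Guess $t\le2N+2$ integer vectors $e_1,\dots,e_t$ of norm at most $2N\delta+1$. Consider the following linear system, in integer unknowns $p,z_0$ and rational unknowns $\theta_i$, $z=(x,x')$, $g=(y,y')$:

$$A(z_0+e_i)\le c+Bp\ \text{ and }\ \theta_i>0\quad(i\le t),\qquad \sum_i\theta_i=1,$$
$$z=z_0+\sum_i\theta_ie_i,\qquad Ag\le0,\qquad x'-x=y .$$

In the lexicographic version, add rational unknowns $\sigma_i$ and the equations $g=\sum_i\sigma_ie_i$ and $\sum_i\sigma_i=0$. Accept if the system is solvable.

*Soundness.* A solution has $z\in\mathcal Q(p)_I$. In the lexicographic version, $z-\varepsilon g=z_0+\sum_i(\theta_i-\varepsilon\sigma_i)e_i$ also lies in the hull for small $\varepsilon$. By Lemma 3.1 and Theorem 2.2(b), the instance has no ranking function.

*Completeness.* Suppose the instance at $p$ has no LLRF, and take $z,g,\varepsilon$ from Lemma 3.1 for its hull. Shrink $\varepsilon$ so that $\|\varepsilon g\|_\infty\le\frac12$. By Lemma 3.5 and Carathéodory's theorem, each of $z\pm\varepsilon g$ is a convex combination, with positive weights, of at most $N+1$ integer transitions within $N\delta+\frac12$ of $z$. Write all these transitions as $z_0+e_i$, where $z_0$ is one of them. The average of the two combinations gives $\theta$, and their difference divided by $2\varepsilon$ gives $\sigma$. In the linear version, apply Lemma 3.5 to $z$ itself.

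*Complexity.* The system has polynomial size, and solvability of mixed-integer linear systems is in NP. The usual argument also covers strict inequalities. Express a solution by small generators of the non-strict system, with integer rays, and subtract integer multiples of the rays until each positive ray coefficient lies in $(0,1]$. This preserves integrality and strictness, and leaves an integer part of polynomial bit-size. ∎

## 4 InstRF is Undecidable for Multipath Loops

With several paths, the frequencies with which the paths are taken multiply the constants. Section 4.1 isolates this effect. Sections 4.2 and 4.3 apply it to three paths and to two paths.

### 4.1 Translation Loops

Let $\mathcal G\subseteq\mathbb Q^r$ be a polyhedron, called the *guard*, and let $u_1(p),\dots,u_k(p)$ be vectors of affine functions with integer coefficients. The associated *translation loop* has the paths

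$$p\in\mathcal G,\qquad x\ge0,\qquad x'=x+u_i(p)\qquad\qquad(i=1,\dots,k).$$

A *balance* at $p$ is a nonzero $\theta\ge0$ with $\sum_i\theta_iu_i(p)\ge0$. Each variable contributes one inequality $\sum_i\theta_ih_i(p)\ge0$, with arbitrary affine $h_i$. We specify a translation loop by its guard and by these inequalities, which we call *rows*. An equation stands for two rows.

We use Ville's theorem of the alternative. For every real $p$, either a balance exists, or some $\lambda\ge0$ has $\lambda\cdot u_i(p)<0$ for all $i$. Since these inequalities are strict, $\lambda$ can be taken integer.

**Lemma 4.1.** *Let $p\in I(\mathcal G)$. If there is a balance at $p$, the instance does not terminate. Otherwise it has an LRF.*

*Proof.* A balance can be taken integer. A sequence of steps that uses path $i$ exactly $\theta_i$ times is executable from any sufficiently large $x$. Its total effect is nonnegative, so it can be repeated forever. If there is no balance, the integer $\lambda$ above makes $\lambda\cdot x$ an LRF. ∎

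Thus a translation loop is instancewise ranked, in either version, exactly when no point of $I(\mathcal G)$ has a balance.

### 4.2 Three Paths

**Theorem 4.2.** *InstRF is $\Pi^0_1$-complete for integer loops with three paths, even with a fixed number of variables and constants.*

*Proof.* Membership holds because each instance can be decided. For hardness we reduce from the unsolvability of a system of quadratic equations in unknowns $y_1,\dots,y_m\in\mathbb N$. This is $\Pi^0_1$-hard for a fixed number of unknowns and equations [Matiyasevich, 1993].

Introduce constants $s,t$ and the rows $\theta_2=\theta_1s$ and $\theta_3=\theta_1t$. Every balance is then a positive multiple of $(1,s,t)$. For constants $w,\tilde w$, the row $\theta_1w=\theta_2\tilde w$ now expresses $w=s\tilde w$, and the row $\theta_1w=\theta_3\tilde w$ expresses $w=t\tilde w$. Using auxiliary constants and the guard, we can therefore impose any constraint that is linear in the constants, with coefficients that are polynomials in $s$ and $t$.

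Take constants $y_i$ and $y_{ij}$ for $i,j\le m$, and impose

$$0\le y_i<t,\qquad 0\le y_{ij}<t^2,\qquad s=\sum_iy_it^{2i},\qquad s\,y_j=\sum_iy_{ij}t^{2i}.$$

Since $y_iy_j<t^2$, uniqueness of expansions in base $t^2$ forces $y_{ij}=y_iy_j$. (If $t=1$, all these numbers are zero.) Conversely, every $y\in\mathbb N^m$ extends to a solution of these constraints, with any $t>\max_iy_i$.

Finally, add the given equations to the guard, with $y_{ij}$ in place of $y_iy_j$. Some integer point of the guard has a balance exactly when the equations are solvable. ∎

### 4.3 Two Paths

Let $\alpha$ be a real algebraic irrational. By Roth's theorem [1955], for every $C$ only finitely many fractions $a/b$, with $b\ge1$, satisfy $|\alpha-a/b|\le C/b^3$. The proof gives no bound on these fractions, and to our knowledge no algorithm is known that lists them for arbitrary $\alpha$.

**Theorem 4.3.** *If InstRF is decidable for two-path integer loops, then there is an algorithm that, given a real algebraic irrational $\alpha$, lists all fractions with $|\alpha-a/b|<1/b^3$.*

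*Proof.* After an integer translation, assume $\alpha>1$. Write its minimal polynomial as $F=\sum_{i\le m}F_iX^i\in\mathbb Z[X]$, padded with zero coefficients so that $m\ge3$. Fix a rational interval $J=[l_0,h_0]$ with $0<l_0<\alpha<h_0$ that contains no other root of $F$. Put $E=m\,h_0^m\sum_i|F_i|$, and take an integer $C\ge E+\max_J|F'|$.

For rationals $l<\alpha<h$ in $J$, consider the two-path translation loop with constants $w_0,\dots,w_m$, the guard

$$w_0\ge1,\qquad lw_0\le w_1\le hw_0,\qquad \Big|\sum_iF_iw_i\Big|\le C,$$

and the rows

$$\theta_1w_{i+1}=\theta_2w_i\quad(i=0,1,2),\qquad |\theta_1w_{i+1}-\theta_2w_i|\le\theta_1\quad(3\le i<m).$$

A balance has $\theta_1>0$, and its ratio $\vartheta=\theta_2/\theta_1=w_1/w_0$ is a rational in $[l,h]$. For any ratio $\vartheta\in J$, the rows imply $|w_i-\vartheta^iw_0|\le m\,h_0^m$, and hence

$$\Big|\sum_iF_iw_i-F(\vartheta)\,w_0\Big|\le E. \tag{3}$$

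Suppose that $\vartheta=a/b\in[l,h]$ satisfies $|\alpha-\vartheta|<1/b^3$. Take $w_0=b^3$ and $w_{i+1}=\lfloor\vartheta w_i\rfloor$. The rows hold with $\theta=(1,\vartheta)$. Since $|F(\vartheta)|\,w_0\le\max_J|F'|$, inequality (3) shows that the guard holds. So the loop is not instancewise ranked.

Conversely, suppose an integer point of the guard has a balance, with $\vartheta=a/b$ in lowest terms. As $w_3=\vartheta^3w_0$ is an integer, $b^3$ divides $w_0$. By (3), $|F(\vartheta)|\le(C+E)/b^3$. On $J$, the value $|F(\vartheta)|$ is at least a fixed positive multiple of $|\vartheta-\alpha|$. By Roth's theorem, $\vartheta$ belongs to a finite set of rationals that does not depend on $l,h$. So the loop is instancewise ranked once $[l,h]$ is narrow enough.

The algorithm shrinks $[l,h]$ until the assumed decision procedure answers yes. Then every sought fraction lies outside $[l,h]$, so $b^3<1/\min(\alpha-l,\,h-\alpha)$. A finite search completes the list. ∎

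## 5 CaseRF is Decidable

We begin with a lower bound in Section 5.1. Section 5.2 reduces CaseRF to a covering problem for bilinear inequalities. Section 5.3 defines witnesses against the existence of a finite cover, and Section 5.4 shows that they can be chosen algebraic. Section 5.5 assembles the algorithm.

We use the following fact repeatedly.

> (∗) For every real vector $v$ and every finite set of rational linear forms, there is an integer vector on which each form has the same sign as on $v$.

Indeed, the forms that vanish at $v$ define a subspace in which rational points are dense. The other signs are preserved near $v$, and a rational point can be scaled to an integer one.

### 5.1 $\forall\mathbb R$-hardness

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to the universal theory of the reals. Their complements form $\exists\mathbb R$.

**Theorem 5.1.** *CaseRF is $\forall\mathbb R$-hard for integer loops with an unbounded number of paths.*

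*Proof.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ have a common solution in $[\frac12,2]^m$ [Abrahamsen et al., 2022].

Build a translation loop with constants $p_0,\dots,p_m$ and paths numbered $0,\dots,m$. The guard consists of $p_0\ge1$, the bounds $p_0\le2p_i\le4p_0$, and the linear equations, homogenized by $X_i=p_i/p_0$. The rows are $\theta_0p_i=\theta_ip_0$ for every $i$, and $\theta_ip_j=\theta_0p_0$ for every equation $X_iX_j=1$. The vectors $u_i(p)$ are homogeneous in $p$. Let $K$ be the compact set of real points of the guard with $p_0=1$. A point of $K$ has a balance exactly when it solves the equations.

Suppose there is no solution. Then each $p\in K$ has an integer $\lambda\ge0$ with all $\lambda\cdot u_i(p)<0$. This condition is open in $p$, so finitely many $\lambda$ suffice for $K$. By homogeneity, the corresponding functions $\lambda\cdot x$ rank all instances.

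Suppose instead that $p^*\in K$ is a solution, so that $\sum_ip_i^*u_i(p^*)=0$. Let $S$ be a finite set of candidates. By (∗), there is $p\in I(\mathcal G)$ such that $\lambda\cdot u_i(p)$ and $\lambda\cdot u_i(p^*)$ have the same sign, for all $i$ and all slopes $\lambda$ occurring in $S$. If a member of $S$ with slopes $\lambda_1,\dots,\lambda_d$ ranked this instance, each vector $(-\lambda_j\cdot u_i(p^*))_{j\le d}$ would be lexicographically positive. This is impossible, since a positive combination of these vectors is zero. ∎

### 5.2 Reduction to a Covering Problem

Call an integer polynomial $f(a,u)$ *bi-affine* if it is affine in $a$ for fixed $u$, and affine in $u$ for fixed $a$. A *bi-affine formula* $\varphi(a,u)$ is a Boolean combination of sign conditions on such polynomials. A *cover* of a set $P$ of integer vectors is a finite set $S$ of rational vectors such that

$$\forall u\in P\ \ \exists a\in S\ .\ \varphi(a,u).$$

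**Lemma 5.2.** *Given a loop and $d\ge1$, one can compute a Presburger set $P$ of vectors $u=(p,\dots)$ and a bi-affine formula $\varphi$ with the following properties. Every $p\in\mathbb Z^r$ extends to some $u\in P$. For $u\in P$, the formula $\varphi(a,u)$ holds exactly when the $d$-component candidate with coefficient vector $a$ gives a weak LLRF for $T(p)$.*

*Proof.* We treat one path $\mathcal Q(p)$, and take the conjunction over all paths at the end. Let $A$ be its matrix, with $N=2n$ and $\delta$ as in Theorem 2.1. Let $Y$ be a finite set of integer generators of $\{z\mid Az\le0\}$. Let $W$ be the set of integer vectors $w$ with $\|w\|_\infty\le N^{2N+1}\delta^N$ and $w\cdot g\le0$ for all $g\in Y$.

If $I(\mathcal Q(p))\ne\emptyset$, each $w\in W$ attains a maximum on this set. Choose a maximizer $z_w$, and let $X=\{z_w\mid w\in W\}$. Each minimal face of $\mathcal Q(p)_I$ is the set of maximizers of a sum of at most $N$ rows of the matrix $M$ of Theorem 2.1. Such a sum belongs to $W$. So $X$ meets every minimal face, and

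$$\mathcal Q(p)_I=\operatorname{conv}X+\operatorname{cone}Y .$$

The vector $u$ lists $p$ and, for each path, a bit telling whether it has an integer transition, followed by the points $z_w$. For a path without integer transitions these points are zero. The set $P$ of all correct lists is Presburger-definable.

Now consider a tuple $\langle\rho_1,\dots,\rho_d\rangle$ with slopes $\lambda_j$. Let $T_j$, $X_j$ and $Y_j$ be the subsets of $I(\mathcal Q(p))$, $X$ and $Y$ on which $\Delta\rho_1,\dots,\Delta\rho_{j-1}$ vanish. The tuple is a weak LLRF for this path exactly when each $\rho_j$ is a quasi-LRF for $T_j$, and $T_{d+1}=\emptyset$.

As long as $\rho_1,\dots,\rho_{j-1}$ meet this requirement, we have $\operatorname{conv}T_j=\operatorname{conv}X_j+\operatorname{cone}Y_j$. This follows by induction: a linear form that is nonnegative on the points and rays in a combination vanishes on the combination exactly when it vanishes on all those used. Hence the tuple is a weak LLRF exactly when $X_{d+1}=\emptyset$ and, for each $j\le d$ with $X_j\ne\emptyset$,

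$$\rho_j(x,p)\ge0,\quad\lambda_j\cdot(x-x')\ge0\qquad\text{for all }(x,x')\in X_j,$$
$$\lambda_j\cdot y\ge0,\quad\lambda_j\cdot(y-y')\ge0\qquad\text{for all }(y,y')\in Y_j .$$

These inequalities, and the equations defining $X_j$ and $Y_j$, are bi-affine in $(a,u)$. The formula $\varphi$ asserts this condition for every path whose bit is set. ∎

**Corollary 5.3.** *Take $d=1$ in the linear version and $d=n$ in the lexicographic version. The loop is casewise ranked if and only if $P$ has a cover.*

*Proof.* Scaling turns weak LLRFs into LLRFs, so it remains to justify the bound $n$. Given a weak LLRF for an instance, delete every component that is not the first to decrease on any transition. What remains is a weak LLRF. Each remaining slope is nonzero on some displacement on which the earlier slopes vanish. So these slopes are linearly independent, and there are at most $n$ of them. We may therefore replace a finite set of candidates by the set of their subtuples of length at most $n$, padded with zero components. ∎

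We may further assume that $P=\mathbb Z^l$. Indeed, $P$ is a finite union of sets $\{u_0+Uk\mid k\in\mathbb N^l\}$, which can be covered separately. Covering one of them is the same as covering $\mathbb Z^l$ for the bi-affine formula $\varphi(a,u_0+Uk)\vee\bigvee_jk_j<0$.

Until Section 5.5 we fix a bi-affine formula $\varphi$ over $u\in\mathbb Z^l$, with polynomials $f_1,\dots,f_m$.

### 5.3 Witnesses

**Definition 5.4.** A *flag* is a sequence $F=(v_1,\dots,v_k;o)$ with $k\ge0$, $v_j\in\mathbb R^l$ and $o\in\mathbb Z^l$. Let $h$ be a rational affine function with linear part $\bar h$. Its *sign at $F$* is the sign of the first nonzero number among

$$\bar h\cdot v_1,\ \dots,\ \bar h\cdot v_k,\ h(o),$$

or zero if there is none. A rational vector $a$ *serves* $F$ if $\varphi$ is true when each $f_i(a,\cdot)$ is given its sign at $F$. A *witness* is a flag that no rational vector serves.

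One may think of a flag as the point $o$ moved infinitely far along $v_k$, infinitely further along $v_{k-1}$, and so on.

For $v\in\mathbb R^l$, let $R(v)$ be the smallest subspace that contains $v$ and is spanned by rational vectors. A rational linear form vanishes at $v$ exactly when it vanishes on $R(v)$.

**Lemma 5.5.** *Every sequence in $\mathbb Z^l$ has a subsequence $(u_t)$ and a flag $F$ such that, for each rational affine $h$, the sign of $h(u_t)$ is eventually the sign of $h$ at $F$.*

*Proof.* We use induction on the rank of a subgroup $L\subseteq\mathbb Z^l$ containing the sequence. If some value $o$ occurs infinitely often, take the constant subsequence and the flag with $k=0$ and offset $o$. This covers rank zero.

Otherwise $\|u_t\|\to\infty$, and we pass to a subsequence on which $u_t/\|u_t\|$ converges to some $v_1\ne0$. The subgroup $L\cap R(v_1)$ has positive rank and is a direct summand, say $L=(L\cap R(v_1))\oplus L'$. Let $\pi$ be the projection onto $L'$. The induction hypothesis for $(\pi u_t)$ gives a further subsequence and a flag $(v_2,\dots,v_k;o)$. Put $F=(v_1,v_2,\dots,v_k;o)$.

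If $\bar h\cdot v_1\ne0$, then $h(u_t)$ eventually has the sign of $\bar h\cdot v_1$. Otherwise $\bar h$ vanishes on $R(v_1)$. Then $h(u_t)=h(\pi u_t)$, and the induction hypothesis applies. ∎

**Lemma 5.6.** *There is no cover if and only if there is a witness.*

*Proof.* Suppose there is no cover. Enumerate the rational vectors as $a_1,a_2,\dots$, and choose $u_t$ such that $\varphi(a_i,u_t)$ fails for all $i\le t$. For each rational $a$, the formula $\varphi(a,u_t)$ is eventually false. So the flag of Lemma 5.5 is a witness.

Conversely, let $S$ be a cover and $F=(v_1,\dots,v_k;o)$ a flag. Consider the finitely many functions $f_i(a,\cdot)$ with $a\in S$. By (∗), choose integer vectors $w_j$ on which their linear parts have the same signs as on $v_j$. For a large integer $t$, each of these functions has the same sign at

$$u=o+\sum_{j=1}^k t^{\,k+1-j}w_j$$

as at $F$. Some $a\in S$ satisfies $\varphi(a,u)$, and this $a$ serves $F$. ∎

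**Example 5.7.** Rational flags do not suffice. Consider two paths that add $(-p,-q)$ and $(2q,p)$ to the state, where $p,q\ge1$. The requirement that the slope $(a_1,a_2)$ decrease on both is

$$p<1\ \vee\ q<1\ \vee\ (a_1p+a_2q>0\ \wedge\ 2a_1q+a_2p<0).$$

The two bilinear forms have determinant $p^2-2q^2$. So at any nonzero rational $(p,q)$, some rational $a$ gives them the required strict signs. Applying this to the first nonzero vector of a flag shows that every rational flag is served; a flag with no nonzero vector satisfies $p<1$.

At $v_1=(\sqrt2,1)$, however, the second form is $\sqrt2$ times the first. The two forms therefore have equal signs at the flag $(v_1;0)$, which is a witness.

### 5.4 Algebraic Witnesses

Being a witness is a statement about all *rational* vectors $a$. We first show that it becomes a statement over the reals once the spaces $R(v_j)$ are fixed.

**Lemma 5.8.** *Given $o\in\mathbb Z^l$ and rational subspaces $R_1,\dots,R_k$, one can compute a first-order formula $\Psi(v_1,\dots,v_k)$ over the reals, with rational coefficients, such that the following holds. Whenever $R(v_j)=R_j$ for all $j$, the flag $(v_1,\dots,v_k;o)$ is a witness if and only if $\Psi$ is true.*

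*Proof.* Let $\bar f_i(a)$ be the linear part of $f_i(a,\cdot)$; it is affine in $a$. Whether $a$ serves the flag depends only on the signs of the numbers $\bar f_i(a)\cdot v_j$ and $f_i(a,o)$. Call an assignment of these signs *accepting* if it makes $a$ serve the flag. The accepting assignments can be listed from $\varphi$ and $k$.

Each assignment is a system of linear equations and strict inequalities in $a$. Replace every equation $\bar f_i(a)\cdot v_j=0$ by the equations $\bar f_i(a)\cdot w=0$, for $w$ in a rational basis of $R_j$. Since $R(v_j)=R_j$, this does not change the rational solutions.

Now all equations have rational coefficients, and all other conditions are strict. So the new system has a rational solution exactly when it has a real one. Let $\Psi$ state that, for each accepting assignment, the new system has no real solution. ∎

It remains to move a solution of $\Psi$ to an algebraic point without changing the spaces $R(v_j)$.

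**Lemma 5.9.** *Let $\Sigma\subseteq\mathbb R^\nu$ be a semialgebraic set defined over $\mathbb Q$, and let $v\in\Sigma$. There is $w\in\Sigma$ with algebraic coordinates such that, for all $q\in\mathbb Q^\nu$, we have $q\cdot w=0$ if and only if $q\cdot v=0$.*

*Proof.* Let $t=(t_1,\dots,t_s)$ be a transcendence basis of $\mathbb Q(v)$. If $s=0$, take $w=v$. Otherwise write $\mathbb Q(v)=\mathbb Q(t)(\gamma)$. After scaling $\gamma$, its minimal polynomial is $\mu(t,Y)$, where $\mu\in\mathbb Q[T,Y]$ is monic in $Y$, of degree $e$. The coordinates of $v$ have the form $h_i(t,\gamma)/h_0(t)$, with $0\ne h_0\in\mathbb Q[T]$ and with $h_i\in\mathbb Q[T,Y]$ of degree less than $e$ in $Y$.

The root $\gamma$ is simple. So it extends to a continuous real root $\gamma(\tau)$ of $\mu(\tau,Y)$, for $\tau$ near $t$. Define

$$w_i(\tau)=h_i(\tau,\gamma(\tau))/h_0(\tau).$$

*Membership in $\Sigma$.* Suppose a rational polynomial vanishes at $v$. Substitute the fractions $h_i/h_0$ and clear denominators. The result vanishes at $(t,\gamma)$, so it is divisible by $\mu$. Hence the polynomial also vanishes at $w(\tau)$. A polynomial that does not vanish at $v$ keeps its sign at $w(\tau)$ for $\tau$ near $t$. Since $\Sigma$ is defined by finitely many sign conditions, $w(\tau)\in\Sigma$ for all $\tau$ in a neighborhood $U$ of $t$. We have also shown that $q\cdot v=0$ implies $q\cdot w(\tau)=0$.

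*No new relations.* Suppose $q\cdot v\ne0$, and put $h_q=\sum_iq_ih_i$. Let $N_q\in\mathbb Q[T]$ be the determinant of multiplication by $h_q$ on the free $\mathbb Q[T]$-module $\mathbb Q[T,Y]/(\mu)$. It is nonzero, because $N_q(t)$ is the norm of a nonzero field element. Its degree is bounded by a number $D$ that does not depend on $q$. Moreover, $N_q(\tau)$ is the product of the values of $h_q(\tau,\cdot)$ at the roots of $\mu(\tau,\cdot)$. So $q\cdot w(\tau)=0$ would imply $N_q(\tau)=0$.

It thus suffices to find an algebraic $\tau\in U$ that is a zero of no nonzero rational polynomial of degree at most $D$. Take a real algebraic number $\beta$ of degree at least $(D+1)^s$, and put

$$\tau_j=r_j+\beta^{(D+1)^{j-1}},$$

with rationals $r_j$ chosen so that $\tau\in U$. A nonzero polynomial of degree at most $D$ remains one after translation by the $r_j$. The substitution $T_j=X^{(D+1)^{j-1}}$ then sends its distinct monomials to distinct powers of $X$, with exponents below $(D+1)^s$. The resulting nonzero polynomial cannot vanish at $\beta$. ∎

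**Corollary 5.10.** *If there is a witness, there is one with algebraic coordinates. It is decidable whether a given algebraic flag is a witness.*

*Proof.* Given a witness, form $\Psi$ for its offset and its spaces $R(v_j)$. Apply Lemma 5.9 to the set defined by $\Psi$ and to the concatenation of the $v_j$. The resulting algebraic vectors satisfy $\Psi$ and have the same spaces $R(v_j)$. By Lemma 5.8 they form a witness.

Given an algebraic flag, expand each $v_j$ in a basis of a number field containing its coordinates. The rational coefficient vectors span $R(v_j)$. We can therefore construct $\Psi$ and evaluate it by Tarski's procedure. ∎

### 5.5 Synthesizing a Case Analysis

**Theorem 5.11.** *CaseRF is decidable for integer loops with any number of paths, in both versions. When the answer is yes, one can compute a finite set of candidates that ranks all instances, together with a Presburger description of the case handled by each.*

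*Proof.* By Section 5.2, it suffices to decide finitely many covering problems over sets $\mathbb Z^l$. For each of them, interleave two searches:

1. Enumerate the finite sets $S$ of rational vectors, and test the Presburger sentence $\forall u\,\bigvee_{a\in S}\varphi(a,u)$.
2. Enumerate the algebraic flags, and test whether each is a witness.

By Lemma 5.6 and Corollary 5.10, exactly one of the searches succeeds. If covers are found for all the problems, scale the members of their union to have integer coefficients. The case of a candidate is the definable set of all $p$ whose instance it ranks. ∎

Lemma 5.2 also shows that the undecidability in Theorem 4.2 requires more than one constant.

**Theorem 5.12.** *InstRF is decidable for integer loops with one constant and any number of paths.*

*Proof.* Take $d$ as in Corollary 5.3. In Lemma 5.2, make each $z_w$ unique by choosing the lexicographically least among the maximizers of smallest $\ell_1$-norm. Then $u$ is a Presburger function of $p\in\mathbb Z$. So $\mathbb Z$ splits effectively into finitely many points and one-sided arithmetic progressions, on each of which $u=u(p)$ is affine.

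For integer $u$, the formula $\varphi(\cdot,u)$ is a Boolean combination of rational linear conditions. It has a rational solution exactly when it has a real one. For each piece, the set of real $p$ at which $\varphi(\cdot,u(p))$ has no real solution is a computable finite union of points and intervals with algebraic endpoints. We test whether this set meets the piece. ∎

## 6 Related Work

The closest work is that of Ben-Amram and Genaim [2014], which settles the uniform problem. We use their definition of LLRFs, their quasi-LRFs and their passage to integer hulls. The generator conditions in Lemma 5.2 are a parametric form of theirs. Their witnesses consist of integer points and rays, whereas Example 5.7 shows that ours need irrational directions. Earlier methods over the rationals include those of Podelski and Rybalchenko [2004], whose multipliers appear in Lemma 3.3, and of Alias et al. [2010]. The first half of Lemma 3.1 is a dual form of the Podelski–Rybalchenko test. Ben-Amram et al. [2026] survey the area.

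Piecewise ranking functions have been sought by several means. Leike and Heizmann [2015] give templates that are complete for a prescribed number of pieces. Urban [2013] infers the pieces by abstract interpretation, and Griebl et al. [2000] split iteration domains to improve affine schedules. These methods may also split on variables that change, which we do not allow. They do not decide whether some finite number of pieces suffices. The choice among finitely many prepared solutions is known in robust optimization as finite adaptability [Bertsimas and Caramanis, 2010].

Termination of single-path integer loops was recently shown to be undecidable by Karimov et al. [2026], and $\Pi^0_2$-complete by Zhao et al. [2026]. In the former construction, one unchanged variable bounds all the others. So it is undecidable whether every instance of a single-path loop terminates, even when all instances are finite-state. By Theorem 3.6, whether every instance has an LRF or an LLRF is a question in coNP.

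Several of our tools are classical. Lemma 4.1 is the standard linear-algebraic test for termination of a vector addition system from all states. Multiplication through positional expansions is familiar from Hilbert's tenth problem [Matiyasevich, 1993], and Bogart et al. [2019] study the hardness of Presburger arithmetic with two multiplicative parameters. Ouaknine and Worrell [2014] used Diophantine approximation as evidence of hardness for linear recurrences. The description of orderings of $\mathbb Z^l$ by sequences of real vectors, which underlies Lemma 5.5, appears in Robbiano [1985]. Rational subspaces associated with irrational directions play a central role in Khachiyan and Porkolab [2000].

## 7 Concluding Remarks

Allowing a ranking function to depend on symbolic constants strengthens linear and lexicographic-linear ranking of integer loops. For one path, the complexity class is unchanged and finitely many cases always suffice. For several paths, arbitrary dependence on the constants is undecidable, while dependence through a finite case analysis is decidable.

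Two questions remain open. The first is the complexity of CaseRF. Our procedure interleaves two searches and gives no explicit bound on the running time or the number of cases. Theorem 5.1 shows only that the problem is outside coNP unless $\exists\mathbb R=\mathrm{NP}$. The second is the decidability of InstRF for exactly two paths. By Theorem 4.3, a positive answer would give an effective form of Roth's theorem.
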